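# A Second-Order Barrier for Convex Liftings of Non-convex Labeling Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how accurately a convex model with $n$ layers can represent a total variation labeling problem with continuous labels. For data terms with a bounded second derivative in the label, the layered max-flow model has error $O(n^{-2})$. We show that smoother data do not allow a better order. For one explicit data term, quadratic in the label, every convex lifting with $n$ layers and a spatially constant label embedding has a gap of at least $1/(7000n^2)$, even if the embedding is designed for that data term. The example belongs to a family of quadratic data terms which, on a scan line, can force the maximal flow to follow an arbitrary small Lipschitz profile over half of the label range. We also determine the worst-case rate of the piecewise polynomial hierarchy for data with bounded second derivatives. For $m$-dimensional labels with channelwise total variation, an embedding fixed in advance needs $\Omega(\varepsilon^{-m/2})$ layers to guarantee a gap $\varepsilon$ on quadratic data. On a scan line, the scalar bound extends to adaptive representations of the flow and to two-party algorithms.

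## 1 Introduction

Stereo matching, robust denoising and related tasks lead to the minimization of

$$E(u)=\int_\Omega\rho(u(x),x)\,dx+\int_\Omega|\nabla u| \tag{1}$$

over labelings $u:\Omega\to[0,1]$, where $\rho$ need not be convex in the label.

For finitely many labels on a graph, Ishikawa [1] reduced the problem to a minimum cut in a layered network. Pock et al. [2,3] gave exact convex formulations with continuous space and continuous labels. Bae, Yuan, Tai and Boykov [4] constructed a continuous max-flow model which solves the problem with $n+1$ labels exactly using $n$ layers, and identified its limit for a continuum of labels.

Since every layer is a copy of the image, later work has tried to obtain more accuracy per layer. Sublabel-accurate relaxations [5,6] use the data between the labels, and correspond to a piecewise linear choice of the dual variables [7]. Fix and Agarwal [8] proposed general dual subspaces. Bauermeister et al. [9] made piecewise polynomial subspaces tractable, and proved a gap of $O(1/(K\sqrt r))$ for $K$ pieces of degree $r$.

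### Motivations and Contributions

If the data term is only known to have a bounded second derivative, an error of order $n^{-2}$ is expected, because the data themselves cannot be approximated better. For smooth data one might hope for high-order or spectral convergence. We show that this hope fails already for polynomials of degree two in the label. Two layers represent such data exactly, but not their maximal flows.

- In every spatial dimension, one quadratic data term forces a gap of order $n^{-2}$ on all convex liftings in the sense of Sect. 2.1 (Proposition 3). The equally spaced layers of [4] attain this order.
- For data with bounded second derivatives, the worst-case gap of the hierarchy in [9] has exact order $(Kr)^{-2}$ (Proposition 4).
- For labels in $[0,1]^m$ with channelwise total variation, every fixed embedding has a gap of order at least $n^{-2/m}$ on some quadratic data term (Proposition 5).
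- On a scan line, fixed nonlinear families such as free-knot splines obey the scalar bound. Moreover, two parties holding the two halves of the line must exchange $\Omega(\varepsilon^{-1/2})$ bits to find an $\varepsilon$-optimal labeling, whatever method they use (Propositions 6 and 7).

The lower bounds are worst-case statements. They all come from one construction, which prescribes the maximal flow through a point (Proposition 2).

We know of no earlier lower bound of this kind for polynomial data. Besides the upper bound of [9], the closest work is that of Nie et al. [10], who relate the exactness of sparse moment relaxations to polynomial dual functions and show that these may fail to exist. Kolmogorov et al. [11] study dynamic programming for total variation on chains with non-convex piecewise linear data. Saturation at order $n^{-2}$ is also familiar in approximation under derivative constraints [12]. We borrow the calibration method [13], Barron's orthogonality argument [14], the sign-pattern argument of Maiorov and Ratsaby [15], and the use of positive polynomial operators of Jackson type [16].

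## 2 Preliminaries: Convex Liftings and Their Flows

The label set is $\Gamma=[0,1]^m$, with $m=1$ unless stated otherwise. For labels, $|\ell|$ denotes $\sum_i|\ell_i|$, and for $m>1$ the regularizer is $\sum_i\int|\nabla u_i|$. The domain is $\Omega=I\times(0,1)^{d-1}$ with $I=(-2,2)$. Data terms are bounded Borel functions. When they depend only on the first spatial coordinate, we denote that coordinate by $x$.

### 2.1 Convex Liftings

A *convex lifting of $\rho$ with $n$ layers* consists of

- an arbitrary map $\gamma:\Gamma\to\mathbb R^n$, called the embedding;
- a function $F(x,\lambda)$, measurable in $x$ and convex in $\lambda\in\operatorname{conv}\gamma(\Gamma)$;
- a convex, positively homogeneous function $\Psi:\mathbb R^{n\times d}\to[0,\infty]$.

For all labels $\ell,\ell'$ and all unit vectors $\nu$, we require

$$F(x,\gamma(\ell))\le\rho(\ell,x),\qquad \Psi\big((\gamma(\ell')-\gamma(\ell))\otimes\nu\big)\le|\ell'-\ell|. \tag{2}$$

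Thus lifting a piecewise constant labeling does not increase its energy. The *gap* is

$$\inf_uE(u)-\inf_\lambda\Big\{\int_\Omega F(x,\lambda)\,dx+\int_\Omega\Psi(D\lambda)\Big\}. \tag{3}$$

Here $\lambda:\Omega\to\operatorname{conv}\gamma(\Gamma)$ is constant on finitely many polyhedral pieces. Admitting more functions $\lambda$ can only increase the gap, so our lower bounds also hold over $BV$.

We assume nothing about the regularity or computability of $\gamma$. The relaxation of [5] has this form, as does the spatially continuous version of [9].

### 2.2 The Layered Model

Restricting the labels to a grid gives a lifting once the interpolation error is subtracted.

**Proposition 1.** *Suppose that $\rho(\ell,x)-\frac12M(x)\ell_i^2$ is concave in $\ell_i$ for each $i$, where $M\ge0$.*

*(a) For $m=1$ and any $d$, there is a lifting with $n$ layers and gap at most $\frac1{8n^2}\int_\Omega M$.*

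*(b) For $d=1$ and any $m$, there is a lifting with $(K+1)^m$ layers and gap at most $\frac m{8K^2}\int_\Omega M$.*

*In both cases the embedding does not depend on $\rho$.*

*Proof.* (a) Let $\gamma_i(\ell)=\min\{1,(n\ell-i+1)_+\}$. With $\lambda_0=1$ and $\lambda_{n+1}=0$, put

$$F(x,\lambda)=\sum_{i=0}^n(\lambda_i-\lambda_{i+1})\,\rho(i/n,x)-\frac{M(x)}{8n^2},\qquad\Psi(\xi)=\frac1n\sum_{i=1}^n|\xi_i|_2.$$

The linear interpolant of $\rho$ exceeds $\rho$ by at most $M/(8n^2)$, so (2) holds. Apart from the subtracted term, this is the min-cut model of [4]. By thresholding [4, Prop. 1], its minimum equals the minimum of (1) over the labels $i/n$, which is at least $\inf E$.

(b) Let $\gamma(\ell)$ be the probability vector of multilinear interpolation weights on the grid of mesh $1/K$. Let $F(x,\lambda)$ be the $\lambda$-average of $\rho(\cdot,x)$ minus $mM(x)/(8K^2)$. Let $\Psi(\xi)=\sup_\psi\langle\xi,\psi\rangle$, where $\psi$ ranges over the 1-Lipschitz grid functions. Interpolating one coordinate at a time gives the first inequality in (2). The second holds because the interpolant of $\psi$ is 1-Lipschitz.

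For probability vectors, $\Psi(\lambda'-\lambda)$ is the optimal transport cost. Gluing optimal couplings across the jumps of a step function $\lambda$ gives a random labeling. Its mean energy is the lifted energy plus $\frac m{8K^2}\int M$. ∎

### 2.3 Flows on a Scan Line

For $d=m=1$, the continuous-label model of [4, Sect. 3.6] maximizes $\int p(0,x)\,dx$ subject to $p\le\rho$, $|q|\le1$ and $\partial_xq+\partial_\ell p=0$, with no flow through the ends of $I$. The conservation law is solved by a potential, $p=\partial_x\phi$ and $q=-\partial_\ell\phi$. We work with potentials, for any $m$.

Let $\Lambda\subset\Gamma$ and $\{-2,2\}\subset X\subset[-2,2]$. A *flow on $(\Lambda,X)$ with value $v$* is a function $\phi:\Lambda\times X\to\mathbb R$ such that $\phi(\cdot,-2)=0$, $\phi(\cdot,2)=v$, and

$$|\phi(\ell,x)-\phi(\ell',x)|\le|\ell-\ell'|,\qquad\phi(\ell,y)-\phi(\ell,x)\le\int_x^y\rho(\ell,t)\,dt\quad(x<y). \tag{4}$$

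If $\Lambda$ and $X$ are not mentioned, they are $\Gamma$ and $[-2,2]$.

Let $u$ be a step labeling with values in $\Lambda$ and jumps in $X$. Follow its graph from left to right, including the vertical segments. At a point of $\Lambda\times X$ on this path, define the *deficit* as the energy spent so far minus $\phi$. By (4),

$$\text{the deficit is nondecreasing along the path, from }0\text{ to }E(u)-v. \tag{5}$$

This is a quantitative form of the principle that a minimal cut passes only through saturated edges [4, Sect. 3.5].

**Lemma 1.** *Let $\rho$ depend only on $(\ell,x)$, and suppose that the second infimum in (3) is at least $v$. For any finite $\Lambda\neq\emptyset$ and $X$, there is a flow on $(\Lambda,X)$ with value $v$ such that every $\phi(\cdot,x)$ lies in $\operatorname{span}\{1,\gamma_1,\dots,\gamma_n\}$.*

*Proof.* Write $X=\{x_0<\dots<x_N\}$ and $R_j(\ell)=\int_{x_{j-1}}^{x_j}\rho(\ell,x)\,dx$. Consider the linear program

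$$\min\ \sum_{j=1}^N\sum_\ell\mu_j(\ell)R_j(\ell)+\sum_{j=1}^{N-1}\sum_{\ell,\ell'}\pi_j(\ell,\ell')|\ell'-\ell|$$

over probability vectors $\mu_j$ on $\Lambda$ and arrays $\pi_j\ge0$, subject to

$$\sum_\ell(\mu_{j+1}-\mu_j)(\ell)\,\gamma(\ell)=\sum_{\ell,\ell'}\pi_j(\ell,\ell')\,(\gamma(\ell')-\gamma(\ell)).$$

The program is feasible. Given a feasible point, set $\lambda=\sum_\ell\mu_j(\ell)\gamma(\ell)$ on the slab $x_{j-1}<x<x_j$. By (2), convexity of $F$ and sublinearity of $\Psi$, its lifted energy is at most the objective. Hence the program has value at least $v$.

Linear programming duality gives $c_j\in\mathbb R$ and $z_j\in\mathbb R^n$, with $z_0=z_N=0$ and $\sum_jc_j\ge v$, such that

$$c_j+\langle z_j-z_{j-1},\gamma(\ell)\rangle\le R_j(\ell),\qquad\langle z_j,\gamma(\ell')-\gamma(\ell)\rangle\le|\ell'-\ell|.$$

Put $\phi(\ell,x_j)=c_1+\dots+c_j+\langle z_j,\gamma(\ell)\rangle$ for $j<N$, and $\phi(\ell,x_N)=v$. ∎

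## 3 Lower Bounds by Prescribed Maximal Flows

### 3.1 Quadratic Data Terms

Let $\mathcal F$ be the set of $f\in C^{1,1}[0,1]$ which vanish on $[0,\frac12]$ and satisfy $|f''|\le\frac18$ a.e. We store such a function of the label in a spatial weight. For $a\in[\frac12,1]$, put

$$w_f(a)=\frac{d^2}{da^2}\,\frac{\frac12(a-\frac12)^2-f(a)}a=\frac1{a^3}\Big(\frac14-a^2f''(a)+2\int_{1/2}^atf''(t)\,dt\Big). \tag{6}$$

The last two terms in the bracket together have absolute value at most $\frac18(2a^2-\frac14)<\frac14$. Therefore $0\le w_f\le4$.

Fix $\theta\in\mathbb R^m$ with $\theta_i\ge0$ and $\sum_i\theta_i=1$, and write $s=\theta\cdot\ell$. For scalar labels, $s=|\ell|=\ell$. Given $f,g\in\mathcal F$, define

$$\rho_{f,g}(\ell,x)=\begin{cases}|\ell|,&1<|x|<2,\\ w_f(|x|)\,s\,(|x|-s),&-1\le x<-\frac12,\\ (s-\frac12)^2-2|\ell|,&|x|\le\frac12,\\ w_g(|x|)\,s\,(|x|-s),&\frac12<x\le1.\end{cases} \tag{7}$$

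Since $|\ell|$ is linear on $\Gamma$, this is a polynomial of degree at most two in $\ell$, with second derivatives bounded by $8$. Proposition 1 applies with $\int M=2$.

### 3.2 Global Optimums and Forced Flows

For a label $\ell$ with $s\ge\frac12$, let $u_\ell$ equal $\ell$ where $|x|<s$ and $0$ elsewhere.

**Proposition 2.** *For the data term (7) in any dimension $d$,*

$$E(u_\ell)=(f+g)(s),\qquad\min E=\min_{[1/2,1]}(f+g).$$

*For $d=1$, every labeling $u$ of bounded variation satisfies*

$$E(u)\ge(f+g)(\theta\cdot u(0+)). \tag{8}$$

*If $g=-f$, the maximal flow value is $0$, and every flow on $(\Lambda,X)$ with value $-\varepsilon$ satisfies*

$$f(s)-\varepsilon\le\phi(\ell,0)\le f(s) \tag{9}$$

*whenever $s\ge\frac12$, $\{0,\ell\}\subset\Lambda$ and $\{0,\pm s\}\subset X$.*

In particular, for scalar labels every maximal flow has $q(\ell,0)=-f'(\ell)$ on $(\frac12,1)$. This can be any $\frac18$-Lipschitz function which vanishes at $\frac12$.

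*Proof.* For $t\in[\frac12,1]$, let

$$H_f(s,t)=\int_t^1s\,(s-a)_+\,w_f(a)\,da.$$

The function differentiated in (6) vanishes at $\frac12$ together with its first derivative. Taylor's formula therefore gives

$$H_f(s,\tfrac12)=\tfrac12(s-\tfrac12)_+^2-f(s). \tag{10}$$

Since $w_f\ge0$, we also have $0\le\partial_sH_f(s,t)\le\partial_sH_f(s,\frac12)\le1$.

On $x<0$, the labeling $u_\ell$ pays nothing before its jump and pays $|\ell|$ at the jump. It then pays $-H_f(s,\frac12)$ on $(-s,-\frac12)$ and $\frac12(s-\frac12)^2-|\ell|$ on $(-\frac12,0)$. By (10), the sum is $f(s)$. Similarly it pays $g(s)$ on $x>0$.

For the lower bound, define

$$\phi_f(\ell,x)=\begin{cases}(x+2)|\ell|,&-2\le x\le-1,\\ |\ell|-H_f(s,|x|),&-1\le x\le-\frac12,\\ |\ell|-H_f(s,\frac12)+(x+\frac12)\big((s-\frac12)_+^2-2|\ell|\big),&-\frac12\le x\le0.\end{cases}$$

This function is continuous, and $\phi_f(\ell,0)=f(s)$. Its $x$-derivative equals $\rho$ on the first interval, equals $\min\{\rho,0\}$ on the second, and is at most $\rho$ on the third. On the first two intervals, its partial derivatives in $\ell$ lie in $[0,1]$. On the third, it is a convex combination of the 1-Lipschitz functions $\phi_f(\cdot,-\frac12)$ and $f(\theta\cdot\ell)$. Hence (4) holds on $[-2,0]$.

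Let $d=1$ and let $u$ be a step labeling. Summing (4) along its left half, and doing the same with $\phi_g$ for its reflected right half, gives

$$E(u)\ge f(\theta\cdot u(0-))+|u(0+)-u(0-)|+g(\theta\cdot u(0+)).$$

This implies (8). A $BV$ function on an interval is an $L^\infty$ limit of step functions with no larger variation, so (8) holds in general. As $f+g$ vanishes on $[0,\frac12]$, the formula for $\min E$ follows. For $d>1$, apply the lower bound on almost every line parallel to the first axis.

Now let $g=-f$. Extending $\phi_f$ by $-\phi_g(\ell,-x)$ for $x\ge0$ gives a flow of value $0$, which is maximal by (5). For a flow of value $-\varepsilon$, the deficit of $u_\ell$ at $(\ell,0)$ is $f(s)-\phi(\ell,0)$. By (5) it lies in $[0,\varepsilon]$. ∎

### 3.3 Nearly Saturated Edges: The Second-Order Barrier

We now take $m=1$ and $f=g=0$, which gives

$$\rho_*(\ell,x)=\begin{cases}(\ell-\frac12)^2-2\ell,&|x|\le\frac12,\\ \dfrac{\ell\,(|x|-\ell)}{4|x|^3},&\frac12<|x|\le1,\\ \ell,&1<|x|<2.\end{cases} \tag{11}$$

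All the labelings $u_\ell$, $\frac12\le\ell\le1$, are minimizers with energy $0$. Direct integration gives

$$H_0(\ell,t)=\frac{(\ell-t)_+^2}{8t^2}.$$

The spatial flow therefore has a kink at the label $\ell=|x|$. As $x$ varies, this kink visits half of the label range, and one embedding has to serve all of its positions.

**Proposition 3.** *For every $d\ge1$ and $n\ge1$, every convex lifting of $\rho_*$ with $n$ layers has gap at least $1/(7000n^2)$. The layered model has gap at most $1/(4n^2)$.*

*Proof.* The upper bound is Proposition 1(a). For the lower bound, put $h=1/(8n)$ and $a_i=\frac12+ih$ for $0\le i\le4n$, and let

$$\Lambda=\{0,a_0,\dots,a_{4n}\},\qquad X=\{\pm2,\pm a_0,\dots,\pm a_{4n}\}. \tag{12}$$

Let $\phi$ be any flow on $(\Lambda,X)$ with value $-\varepsilon$ such that every $\phi(\cdot,x)$ lies in $\operatorname{span}\{1,\gamma_1,\dots,\gamma_n\}$. By Lemma 1, it suffices to show that $\varepsilon\ge1/(7000n^2)$.

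*Step 1: the error has small variation.* Define

$$e_{ij}=a_i-H_0(a_i,a_j)-\phi(a_i,-a_j).$$

The point $(a_i,-a_j)$ lies on the path of $u_{a_k}$, where $k=\max\{i,j\}$. It is on the vertical segment if $i\le j$, and on the following horizontal segment if $j\le i$. In both cases the energy spent up to this point is $a_i-H_0(a_i,a_j)$, so $e_{ij}$ is the deficit. By (5):

- $0\le e_{ij}\le\varepsilon$;
- for fixed $j$, $e_{ij}$ is monotone in $i$ on $i\le j$;
- for fixed $i$, $e_{ij}$ is monotone in $j$ on $j\le i$.

Put $Z_{ij}=8a_j^2e_{ij}$. The factor $8a_j^2$ increases from $2$ to $8$, so $0\le Z_{ij}\le8\varepsilon$. Each column of $Z$ has variation at most $8\varepsilon$ on $i\le j$. Each row has variation at most $8\varepsilon+6\varepsilon=14\varepsilon$ on $j\le i$.

*Step 2: a third difference isolates the kink.* Let

$$A_{ij}=h^2(i-j)_+^2,\qquad B_{ij}=8a_j^2\big(a_i-\phi(a_i,-a_j)\big),$$

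so that $B=A+Z$. For any matrix $Y$ of this size and $1\le\alpha,\beta\le2n$, define

$$(SY)_{\alpha j}=Y_{2\alpha,j}-2Y_{2\alpha-1,j}+Y_{2\alpha-2,j},\qquad(\Delta Y)_{\alpha\beta}=(SY)_{\alpha,2\beta-2}-(SY)_{\alpha,2\beta}.$$

For even $j$, $(SA)_{\alpha j}$ equals $2h^2$ if $j<2\alpha$ and $0$ otherwise. Hence $\Delta A=2h^2\,\mathrm{Id}$.

Each column of $B$ is a combination of the vectors $(1)_i$, $(a_i)_i$ and $(\gamma_k(a_i))_i$, $1\le k\le n$. Since $S$ annihilates the first two, $\operatorname{rank}\Delta B\le n$.

*Step 3: the error cannot remove half of the rank.* We bound the entries of $\Delta Z$ in three groups.

- If $\alpha<\beta$, the entry involves only indices $i\le j$, in two columns. For each $\beta$, this gives $\sum_{\alpha<\beta}|(\Delta Z)_{\alpha\beta}|\le2\cdot8\varepsilon$.
- If $\alpha>\beta$, it involves only indices $j\le i$, in three rows with absolute weights $1,2,1$. For each $\alpha$, this gives $\sum_{\beta<\alpha}|(\Delta Z)_{\alpha\beta}|\le4\cdot14\varepsilon$.
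- On the diagonal, the positive coefficients sum to $4$ and the negative ones to $-4$. Hence $|(\Delta Z)_{\alpha\alpha}|\le32\varepsilon$.

Altogether $\sum_{\alpha,\beta}|(\Delta Z)_{\alpha\beta}|\le208\,n\varepsilon$.

Let $P$ be the orthogonal projection onto $\ker\Delta B$. Its trace is at least $n$, and its entries have absolute value at most $1$. Taking the trace of $(\Delta B)P=0$ gives

$$2h^2n\le2h^2\operatorname{tr}P=-\operatorname{tr}\big((\Delta Z)P\big)\le208\,n\varepsilon.$$

Therefore $\varepsilon\ge h^2/104=1/(6656n^2)$. ∎

The discontinuities of $\rho_*$ in $x$ play no role. Let $\tau$ be a smooth increasing bijection of $[-2,2]$ which fixes $\pm\frac12$ and $\pm1$, and whose derivative vanishes to infinite order at these points. Then $\rho_*(\ell,\tau(x))\tau'(x)$ is $C^\infty$ and quadratic in $\ell$. It has the same minimum, and the same integrals over corresponding intervals, so Proposition 3 holds for it too.

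### 3.4 The Piecewise Polynomial Hierarchy

On a finite oriented graph, consider the energy $\sum_v\rho_v(u_v)+\sum_{vw}|u_v-u_w|$ with scalar labels. Its dual problem is

$$\max_\psi\ \sum_v\min_\ell\big(\rho_v-(\operatorname{Div}\psi)_v\big)(\ell), \tag{13}$$

where each edge carries a 1-Lipschitz function $\psi_e$ on $[0,1]$. For continuous $\rho_v$, the maximum is attained and equals the minimal energy [9, Props. 2.2 and 3.1]. The hierarchy of [9] restricts each $\psi_e$ to continuous splines with $K$ equal pieces of degree at most $r$.

**Proposition 4.** *Let $K,r\ge1$. Over all finite graphs and all $\rho_v\in C^2[0,1]$ with $\sum_v\|\rho_v''\|_\infty\le4$, the worst gap of this hierarchy is $\Theta((Kr)^{-2})$. The lower bound holds on chains with quadratic data.*

*Proof.* For the lower bound, put $n=Kr$ and take the chain whose vertices are the intervals between consecutive points of $X$ in (12). Its data terms are the integrals of $\rho_*$ over these intervals. Then $\sum_v\|\rho_v''\|_\infty=\frac72$, and the minimal energy is $0$. The splines form a space of dimension $n+1$ containing the constants. As at the end of the proof of Lemma 1, a feasible $\psi$ gives a flow in this space with the same value. The proof of Proposition 3 now gives a gap of at least $1/(7000n^2)$.

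For the upper bound, we first construct an operator on $[-1,1]$. Let $\kappa\ge0$ be a nondecreasing polynomial on $[-1,1]$ of degree at most $r-1$. For $\xi\in S^2$, define

$$(Jg)(\xi_3)=\int_{S^2}\kappa(\xi\cdot\zeta)\,g(\zeta_3)\,d\zeta,\qquad(T\psi)(t)=\psi(-1)+\int_{-1}^tJ\psi',$$

with $\kappa$ normalized so that $J1=1$. Then $T\psi$ is a polynomial of degree at most $r$. The operator $T$ fixes affine functions and does not increase Lipschitz constants.

The operator $J$ preserves nonincreasing functions. Indeed, let $\xi_3<\xi_3'$, and let $R$ be the reflection exchanging $\xi$ and $\xi'$. Then

$$Jg(\xi_3)-Jg(\xi'_3)=\int_{\zeta\cdot(\xi-\xi')>0}\big(\kappa(\xi\cdot\zeta)-\kappa(\xi'\cdot\zeta)\big)\big(g(\zeta_3)-g((R\zeta)_3)\big)\,d\zeta\ge0,$$

because $(R\zeta)_3\ge\zeta_3$ on this hemisphere.

Since $\zeta_3$ is uniformly distributed, $J$ is symmetric on $L^2(-1,1)$. Hence $T\psi(t)=\psi(-1)+\int\psi'G$, where $G=J1_{[-1,t]}$ is nonincreasing with values in $[0,1]$. Integration by parts shows that $T\psi(t)$ is the average of $\psi$ under a probability measure, whose mean is $t$.

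Moreover, $J$ multiplies the identity function by $c=\int t\kappa\big/\int\kappa$. Applying $T$ to $t^2$ shows that the measure has variance $(1-c)(1-t^2)$. For $r=1$, take $\kappa$ constant. For $r\ge2$, put $N=\lfloor(r+2)/4\rfloor$ and, before normalization,

$$\kappa(-1)=0,\qquad\kappa'(\cos\omega)=\Big(\frac{\sin(N\omega/2)}{\sin(\omega/2)}\Big)^8.$$

This $\kappa$ has degree $4N-3\le r-1$. The eighth power is at most $\min\{N,\pi/\omega\}^8$ on $(0,\pi]$, and at least $(2N/\pi)^8$ on $(0,\pi/N]$. Therefore

$$1-c=\frac{\int(1-t)^2\kappa'(t)\,dt}{2\int(1-t)\kappa'(t)\,dt}=\frac{O(N^2)}{\Omega(N^4)}=O(r^{-2}).$$

Apply a rescaled copy of $T$ on each of the $K$ pieces. The variance vanishes at the endpoints, so the result is a continuous spline. By Taylor's formula,

$$T\rho_v\le\rho_v+C\|\rho_v''\|_\infty(Kr)^{-2}$$

with an absolute constant $C$. If $\psi$ maximizes (13), then $T\psi$ is feasible for the hierarchy, and

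$$\rho_v-(\operatorname{Div}T\psi)_v\ge T\big(\rho_v-(\operatorname{Div}\psi)_v\big)-C\|\rho_v''\|_\infty(Kr)^{-2}.$$

Averaging does not decrease a minimum, so summing over $v$ completes the proof. ∎

### 3.5 Extension to Vector-Valued Labelings

A quadratic in $m$ variables has only $O(m^2)$ coefficients. Nevertheless, for fixed $m$, an embedding which serves all quadratic data needs as many layers as a full grid, up to a constant factor.

**Proposition 5.** *Fix $\gamma:[0,1]^m\to\mathbb R^n$, and let $\binom{K+m}m>2n$. There is a data term of the form (7) for which, in every dimension $d$, every convex lifting with embedding $\gamma$ has gap at least $1/(128\pi^2K^2)$.*

Taking $K=\lceil(2\,m!\,n)^{1/m}\rceil$ gives a gap of at least $c_mn^{-2/m}$ with $c_m>0$. For $d=1$, Proposition 1(b) attains this order.

*Proof.* Put $A=1/(128\pi^2K^2)$. For $k\in\mathbb Z_{\ge0}^m$ with $1\le|k|\le K$, let

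$$\theta_k=k/|k|,\qquad f_k(s)=A\big(1-\cos(4\pi|k|(s-\tfrac12)_+)\big).$$

Then $f_k\in\mathcal F$, and there are at least $2n$ indices $k$.

Consider the grid of labels $\ell_i=\frac12(1+y_i)$ with $y\in\frac1{2K+1}\{0,\dots,2K\}^m$, equipped with the uniform probability measure. On this grid, $\theta_k\cdot\ell\ge\frac12$ and

$$f_k(\theta_k\cdot\ell)=A\,(1-\cos2\pi k\cdot y).$$

The functions $\sqrt2\cos2\pi k\cdot y$ are orthonormal and orthogonal to the constants. The squared norms of their projections onto $V=\operatorname{span}\{1,\gamma_1,\dots,\gamma_n\}$ therefore sum to at most $n$. For some $k$, this squared norm is at most $\frac12$. The function $f_k(\theta_k\cdot\ell)$ then has $L^2$ distance at least $A/2$ from $V$.

Take $\rho_{f_k,-f_k}$ with $\theta=\theta_k$, and a lifting with finite gap $\varepsilon$. Apply Lemma 1 to the grid together with the label $0$, and to the points $0$, $\pm2$ and all $\pm\theta_k\cdot\ell$. By (9), the function $\phi(\cdot,0)+\varepsilon/2\in V$ is within $\varepsilon/2$ of $f_k(\theta_k\cdot\ell)$ on the grid. Hence $\varepsilon\ge A$. ∎

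## 4 Algorithms

In this section $d=m=1$, and we go beyond convex liftings. Divide $[\frac12,1]$ into $N$ equal intervals $Q_i$, with midpoints $t_i$. Let $b_i\ge0$ be the $C^{1,1}$ function supported on $Q_i$ whose second derivative is $\frac18$ on the two outer quarters and $-\frac18$ on the middle half. Its maximum is

$$b_i(t_i)=\delta_N:=\frac1{512N^2}.$$

For every $\sigma\in\{-1,1\}^N$, the function $f_\sigma=\sum_i\sigma_ib_i$ belongs to $\mathcal F$.

### 4.1 Adaptive Representations of the Flow

An algorithm might choose its knots, or other nonlinear parameters, separately at each point after seeing the data. Define the *sign dimension* of a family $\mathcal G$ of functions as the largest number of points on which its members realize every pattern of strict signs.

The sign dimension is at most $n$ for a linear space of dimension $n$, and also for a family described by $n$ bits. For splines with $K$ freely placed pieces of degree $r$, it is at most $K(r+1)$, because one piece cannot alternate in sign on $r+2$ points.

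**Proposition 6.** *Let $\mathcal G$ have sign dimension at most $n$. There is $f\in\mathcal F$ such that every flow for $\rho_{f,-f}$ with $\phi(\cdot,0)\in\mathcal G$ falls short of the maximal value by at least $1/(512(n+1)^2)$.*

*Proof.* Take $N=n+1$ and a pattern $\sigma$ which $\mathcal G$ does not realize on $t_1,\dots,t_N$. Let $f=f_\sigma$. If a flow has value greater than $-\delta_N$, then by (9) the sign of $\phi(t_i,0)$ is $\sigma_i$ for every $i$. Hence $\phi(\cdot,0)\notin\mathcal G$. ∎

### 4.2 Distributed Computation of a Labeling

The preceding bounds concern certificates of optimality. The same construction also limits the computation of a good labeling. Suppose that one party knows the data on $x<0$ and another knows the data on $x>0$. They may use randomness, unlimited local computation and any number of rounds. Each finally outputs its half of $u$.

We use the set disjointness theorem [17,18]: deciding with success probability at least $\frac23$ whether two privately held subsets of $\{1,\dots,N\}$ intersect requires $\Omega(N)$ bits of communication in the worst case.

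**Proposition 7.** *Suppose that for every data term $\rho_{f,g}$, a protocol outputs $u$ with $E(u)\le\min E+\varepsilon$ with probability at least $\frac23$. Then its worst-case communication is $\Omega(\varepsilon^{-1/2})$ bits as $\varepsilon\to0$.*

*Proof.* Let $N=\lfloor(512\varepsilon)^{-1/2}\rfloor$, so that $\varepsilon\le\delta_N$. Given a set $U$, the first party takes $f=f_\sigma$, with $\sigma_i=-1$ exactly for $i\in U$. The second party builds $g$ from its set $W$ in the same way. Each can form its half of (7) alone.

The function $f+g$ is negative only in the interiors of the $Q_i$ with $i\in U\cap W$. If this intersection is nonempty, then $\min E=-2\delta_N$. A successful output then has negative energy, and by (8) its value $u(0+)$ lies in the interior of such an interval.

The second party sends the index of an interval containing $u(0+)$, if there is one. The parties report an intersection exactly when this index lies in both sets. This decides disjointness with $O(\log N)$ additional bits. ∎

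The bound is sharp up to a logarithm. By (2) and the thresholding in Proposition 1(a), restricting the labels to $i/n$ costs at most $1/(4n^2)$ for these data. With $n=\lceil\varepsilon^{-1/2}\rceil$, the first party can send its optimal cost for each final label to precision $\varepsilon/4$, and the second can return the best index.

## 5 Conclusions

Quadratic data terms can generate maximal flows with arbitrary small Lipschitz profiles in the label. As a result, no convex lifting in the sense of Sect. 2.1 improves on the worst-case order of equally spaced layers, even for $C^\infty$ data. For vector labels with channelwise total variation, fixed embeddings suffer the full curse of dimensionality already on quadratic data.

The examples rely on many labelings with equal or nearly equal energy. They do not exclude better constants, or faster convergence on typical images. The bounds for adaptive and distributed methods are proved only on a scan line, and their counterparts for two-dimensional images remain open.
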